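\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[a4paper,hmargin=2.5cm,vmargin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\silu}{silu}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Conditionals That Do Not Collapse:\\ Linear Rank Lower Bounds for Weight-Space Ablations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A conditional computation in a transformer can often be forced onto one branch
by projecting a few directions out of the weights. Khemais gave an exact
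criterion for this collapse in an additive model and left open how to find an
ablation that produces it. We ask how large that ablation may have to be.

We prove that its rank may have to be linear in the width. First, for
Khemais's marker task on $V$ symbols, we construct a three-block transformer
of width $O(V)$, with bounded weights, whose error rate stays $O(k/V)$ when
rank $k$ is ablated from \emph{every} matrix of every block at once.
Normalization is what makes this possible: without it, rank one collapses
every network that solves the task.

Second, we prove a threshold theorem. Every Boolean circuit can be compiled
into a padded transformer of polynomial size that remains correct on
\emph{every} input when any $(1-\varepsilon)d$ of the $d$ directions are
removed from every head. This budget may be divided among the query, key, value
and output matrices, with only the first block's query and key exempt. It
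cannot be raised to $d$. Third, in the same network, patching \emph{any}
$\varepsilon d$ directions of the first head flips the receiver of every
matched pair. The dissociation between patching and ablation, proved by Khemais
for single carriers of an idealized model, thus extends to almost the full rank
of an exact transformer.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Weight-space ablation edits a network by projecting a subspace out of its
weight matrices. In trained models a very small subspace often suffices to
remove a conditional behavior. One direction is enough for refusal in chat
models \cite{arditi}. Total rank at most six is used in the small transformers
of Khemais \cite{khemais}, where a marker token chooses between two ways of
reading a query.

That paper analyzes the phenomenon in a model where the conditional is a sum of
terms $\alpha_i(x)v_i$, called \emph{carriers}. It characterizes when deleting
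a given set of carriers sends two inputs to the mean of their outputs, and it
shows that patching one carrier can flip a decision that ablating one carrier
cannot. The low rank of the conditional is an assumption there
(Assumption~2), and the construction of a collapsing ablation is left open.

The natural strengthening would be an existence theorem: if one token selects
the branch, and the network has bounded depth, weights and curvature, then some
ablation of small rank collapses it. There is reason to expect this. The usual
form of redundancy gives no protection, because a thousand identical copies of
a scalar feature still occupy one direction. We show that the strengthening is
false, by the largest possible order of magnitude.

\paragraph{Collapse rank of the marker task (Section~\ref{sec:marker}).}
We give a three-block RMSNorm--SwiGLU transformer of width $d=O(V)$ that solves
the marker task on $V$ symbols. Ablating rank $k$ from all of its block matrices
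and its unembedding collapses only an $O(k/V)$ fraction of the matched pairs.
Collapsing half of them takes rank $\Theta(d)$. In every transformer without
normalization, rank one suffices.

\paragraph{Ablation threshold (Section~\ref{sec:threshold}).}
For an arbitrary circuit we give a padded transformer that makes no error on
any input as long as the ranks removed from the four attention matrices satisfy
\[
k_Q+k_K+k_V+k_O\le(1-\varepsilon)d .
\]
The projectors may depend on the weights and the input, and may differ from
block to block. Only the first block's query and key matrices are exempt. The
edits of \cite{khemais} touch only output matrices, and for those the tolerable
fraction of the rank tends to $1$.

\paragraph{Patching--ablation dissociation (Section~\ref{sec:dissociation}).}
In that same network every subspace of dimension $\varepsilon d$ in the first
head is sufficient under patching. No choice of subspaces of dimension
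$(1-\varepsilon)d$, one in each head, is necessary under ablation.

\medskip
Both constructions use the fact that a weight edit is chosen once and then
serves for all inputs and all positions. If the direction that carries the
conditional varies with the input, or with the position, one low-rank edit
cannot follow it. The difficulty is that a projection also \emph{creates}
signal, in directions that the original matrix never read or wrote.
Section~\ref{sec:upper} records three ablations that succeed on every network;
they supply the matching upper bounds.

\section{Related Work}
\label{sec:related}

\paragraph{Collapse and dissociation.}
The closest work is \cite{khemais}. Its companion \cite{khemais2} decomposes
interactions across layers and bounds the curvature of a block by its weight
norms. Neither gives a lower bound on the rank of a collapsing ablation.
Self-repair after ablation \cite{mcgrath} and misleading subspace patches
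\cite{makelov} have been observed in trained models. Wang and Jiang
\cite{wangjiang} quantify how networks with the same predictions can respond
differently to sparse edits.

\paragraph{Resistance to weight edits.}
Defenses against directional ablation spread refusal over longer answers
\cite{shairah}, train against a simulated attack \cite{kuo}, or disguise the
refusal direction \cite{truong}. They are evaluated experimentally against
particular attacks. Evans and Tanner \cite{evans} bound the norm of a weight
perturbation needed to change an output. A rank-one ablation can already have
the operator norm of the matrix it edits, so our regime is different.

\paragraph{Fault tolerance and borrowed ideas.}
Reliable computation with faulty parts goes back to von Neumann \cite{vn},
whose faults affect individual gates. Ours act along arbitrary subspaces.
Conjugating a fault by random transformations to simplify it is known as
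twirling \cite{wallman}. Lemma~\ref{lem:code} is a random-coding argument in the
spirit of those for jammed channels \cite{cn}. Padding as workspace
\cite{merrill} and programs stored in the input sequence \cite{giannou} are
established devices. Our first construction also uses two known mechanisms:
causal averaging reveals position \cite{kazemnejad}, and a direction that is
not read can still act through normalization \cite{stolfo}.

\paragraph{What is new here.}
To our knowledge these are the first transformers proved to withstand all
ablations of a constant fraction of their rank, in all blocks simultaneously.
We also know of no earlier separation in collapse rank between networks with
and without normalization.

\section{Problem Formulation}
\label{sec:problem}

We use the bias-free, pre-normalized architecture of \cite{khemais}, with one
head of dimension $d$ per block. RMSNorm is the map
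$r\mapsto\gamma\odot r\,(\|r\|^2/d+\varepsilon_0)^{-1/2}$ with
$\varepsilon_0>0$. Taking every entry of $\gamma$ equal to $d^{-1/2}$ and
measuring the stream in units of $\sqrt{d\varepsilon_0}$ turns it into
\[
N(r)=\frac{r}{\sqrt{1+\|r\|^2}} .
\]
We work in these units and write $\hat r=N(r)$. Matrix norms are operator norms
unless marked otherwise.

The stream $r_t\in\R^d$ at position $t\le T$ starts as a token embedding plus a
positional embedding. Each block then performs, in order,
\begin{align*}
r_t&\leftarrow r_t+W_OW_V\sum_{u\le t}\pi_{tu}\hat r_u,
&\pi_{t\cdot}&=\operatorname{softmax}_{u\le t}\ip{W_Q\hat r_t}{W_K\hat r_u},\\
r_t&\leftarrow r_t+W_2\bigl(\silu(W_1\hat r_t)\odot W_3\hat r_t\bigr).
\end{align*}
The logits are $W_Ur_T$. A \emph{selector} is an affine function
$s(x)=\sum_t\ip{\psi_t}{r_t}+b$ of the final stream, for example a difference of
two logits.

\begin{definition}[Edits]
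An \emph{ablation of rank at most $k$} replaces $W$ by $(I-P)W(I-P')$, where
$P,P'$ are orthogonal projectors with $\rank P+\rank P'\le k$. A \emph{bounded
edit of rank at most $k$} replaces $W$ by $W+D$, where $\rank D\le k$ and
$\|D\|\le2\|W\|$.
\end{definition}

Every ablation is a bounded edit, and neither class is affected by our change
of units. The edits used in \cite{khemais} are $W_O(I-P')$ and $(I-P)W_2$. As
there, embeddings are not edited. A rank-one ablation of the token embedding
could simply identify the two markers.

\begin{definition}[Collapse]
A \emph{matched pair} is a pair of inputs with $s(x_A)>0>s(x_B)$ in the
unedited network. An edit \emph{collapses} it if $s(x_A)s(x_B)\ge0$ afterwards.
\end{definition}

Both the exact and the robust collapse of \cite{khemais} imply this condition,
so our lower bounds apply to both. We always recompute the edited network in
full.

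\section{Ablations That Work on Every Network}
\label{sec:upper}

\begin{proposition}[Three generic ablations]
\label{prop:upper}
The following hold for every transformer.
\begin{enumerate}
\item[(a)] Let two inputs differ in one token, $m_A$ against $m_B$. There are
ablations of rank at most one of the matrices $W_Q,W_K,W_V,W_1,W_3$ after which
every head and MLP writes the same vectors on both inputs. If $N$ is replaced
by the identity, one choice of ablations does this for all such pairs.
\item[(b)] If $\psi_1,\dots,\psi_T$ span $k$ dimensions, then ablations of rank
at most $k$ of the matrices $W_O,W_2$ make $s$ a sum of functions of single
tokens.
\item[(c)] If $k_V+k_O\ge d$, then ablations of ranks at most $k_V,k_O$ of the
matrices $W_V,W_O$ also make $s$ such a sum.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Treat the sublayers in order. If all earlier writes agree, the two streams
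differ at one position only, and there by the difference of the two
embeddings. Project the difference of the two normalized streams out of the
input side of the sublayer. Its writes then agree too. Without normalization,
the removed direction does not depend on the pair.

(b) Project the span of the $W_O^\top\psi_t$ out of the input side of each
$W_O$, and the span of the $\psi_t$ out of the output side of each $W_2$. Only
the embeddings then contribute to $s$.

(c) If $P+P'=I$ then $W_O(I-P)(I-P')W_V=0$. With every head deleted, the
positions evolve independently.
\end{proof}

\section{Collapse Rank of the Marker Task}
\label{sec:marker}

Fix $n\ge2$, an alphabet $[V]$ with $V\ge2n$, and a derangement $\sigma$ of
$[V]$. An input is a sequence
\[
x=(a_1,b_1,\dots,a_n,b_n,m,z),\qquad T=2n+2,
\]
whose $2n$ context symbols are distinct, with $m\in\{m_A,m_B\}$ and $z\in[V]$.
The \emph{true key} is $z$ under $m_A$ (format $A$) and $\sigma^{-1}(z)$ under
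$m_B$ (format $B$). It is required to be one of the $a_i$, and the answer is
then $b_i$. The experiments of \cite{khemais} take $n=3$.

The matched pairs are the pairs of inputs that differ only in the marker. The
selector of a pair is the logit of its format-$A$ answer minus that of its
format-$B$ answer. Call a distribution on inputs \emph{balanced} if each of the
$2n+1$ symbols is marginally uniform. Each member of a uniformly random matched
pair has a balanced distribution.

\begin{theorem}[Linear rank lower bound]
\label{thm:marker}
For every $n\ge2$ there is a constant $C$ such that, for all $V$ and $\sigma$,
some three-block transformer has the following properties.
\begin{enumerate}
\item[(a)] Its width is $d=(n+8)V+1$, its MLP widths are at most $CV$, and all
its matrices have norm at most $C$. On every input the correct logit exceeds
all others by at least $1$.
\item[(b)] Apply any bounded edits of rank at most $k$ to all block matrices
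and to $W_U$. Under every balanced distribution, the correct logit still
exceeds all others by at least $1$ with probability at least $1-Ck/V$.
\item[(c)] In the unedited network, patching the output of the second head from
either member of a matched pair into the other produces the donor's answer.
\end{enumerate}
\end{theorem}

\begin{corollary}[Normalization separates $1$ from $\Theta(d)$]
\label{cor:separation}
In this network, the least rank per matrix at which an ablation collapses half
of the matched pairs lies between $V/(4C)$ and $d$. In any transformer without
normalization that solves the task, rank one collapses all matched pairs.
\end{corollary}

\begin{proof}
A collapsed pair has a member on which the margin in (b) fails, so at most a
fraction $2Ck/V$ of the pairs collapse. The upper bounds follow from
Proposition~\ref{prop:upper}(c) and (a). After either of those ablations the
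last position is the same on both members of each pair.
\end{proof}

The rate $k/V$ in (b) is optimal up to the constant. For $1\le k<V$, an
ablation of rank $k$ of $W_U$ equalizes the logits of the $k+1$ most likely
answers in any network.

\subsection{Two lemmas}

\begin{lemma}[SwiGLU interpolation]
\label{lem:interp}
Values and first derivatives at finitely many distinct positive points can be
prescribed arbitrarily for a finite sum
$\phi(y)=\sum_j\lambda_j\,y\silu(\theta_jy)$. Every such sum has $\phi(0)=0$.
\end{lemma}

\begin{proof}
Otherwise some nonzero linear combination $\mathcal L$ of these evaluations
annihilates $y\silu(\theta y)$ for every $\theta$. We have
$\silu(y)=y/2+(y/2)\tanh(y/2)$, and all odd Taylor coefficients of $\tanh$ are
nonzero. Expanding in $\theta$ gives $\mathcal L(y^{2p+1})=0$ for all $p\ge1$.
By Hermite interpolation, the functions $y^3q(y^2)$ with $q$ a polynomial take
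arbitrary values and derivatives at distinct positive points. This is a
contradiction.
\end{proof}

Our stream is the orthogonal sum of a line $\R e_*$ and $n+8$ copies of $\R^V$,
called \emph{registers}. MLP hidden layers are also sums of copies of $\R^V$.
In each space, \emph{slot} $a$ consists of the $a$-th coordinates of all the
copies. Every block matrix, and $W_U$, will have the form $W_0\otimes I_V$ with
$W_0$ independent of $V$ and $\sigma$. None of them reads or writes $e_*$.

Given an input $x$, call the slots $a$ and $\sigma^{-1}(a)$ \emph{active} for
each symbol $a$ in $x$. Let $\Pi$ be the projector onto the active slots, in
whichever space is under discussion; thus $\Pi e_*=0$. An edit is
\emph{decoupled for $x$} if each of its perturbations satisfies
$D=(I-\Pi)D(I-\Pi)$ and $\|D\|\le2\|W\|$. Its rank is unrestricted.

\begin{lemma}[Reduction to decoupled edits]
\label{lem:decouple}
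Suppose such a network has logit margin at least $3$ on every input $x$ under
every edit decoupled for $x$. Then it satisfies Theorem~\ref{thm:marker}(b).
\end{lemma}

\begin{proof}
Fix a bounded edit of rank at most $k$. For each perturbation put
$D^\circ=(I-\Pi)D(I-\Pi)$, which depends on $x$ and is decoupled for $x$. Under
a balanced distribution each slot is active with probability at most
$(4n+2)/V$. Hence
\[
\mathbb E\|D-D^\circ\|_F^2
\le\mathbb E\|\Pi D\|_F^2+\mathbb E\|D\Pi\|_F^2
\le\frac{8n+4}{V}\|D\|_F^2
\le\frac{(32n+16)k}{V}\|W\|^2 .
\]
On sets of matrices of bounded norm, the logits are Lipschitz functions of the
matrices, with a constant independent of the dimensions. Indeed, $N$ is
$1$-Lipschitz with values in the unit ball, each softmax has at most $T$
entries, $\silu$ is Lipschitz and vanishes at $0$, and
$\|v\odot v'\|\le\|v\|\|v'\|$. By Markov's inequality, replacing every $D$ by
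$D^\circ$ changes no logit by more than $1$, except with probability $O(k/V)$.
\end{proof}

\subsection{The construction}

The marker will be embedded along $e_*$ with a small length $c$. Since no
matrix reads $e_*$, the marker acts only by changing a norm, at order $c^2$. An
edited matrix \emph{can} read $e_*$, and it then injects an error of the larger
order $c$. The construction works because that error stays in inactive slots,
from which it affects the active ones only quadratically.

\begin{proof}[Proof of Theorem~\ref{thm:marker}]
Name the registers $X,X',S,R_1,\dots,R_{n+1},F_A,F_B,Z,Y$. A symbol $a$ is
embedded with $X=e_a$ and $X'=e_{\sigma^{-1}(a)}$. The markers are embedded as
$m_A\mapsto0$ and $m_B\mapsto ce_*$. Positional embeddings are zero. In each
head, $W_K$ and $W_O$ are the projector onto $e_*^\perp$, so the score specifies
$W_Q$ and the copying rule specifies $W_V$. Hats denote registers of the
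normalized stream, and a subscript $t$ or $u$ denotes a position.

There are three parameters, fixed in the order $M,\beta,c$. Asymptotic notation
refers to $c\to0$ with $n,M,\beta$ fixed. It is uniform in $V$, $\sigma$, the
input and the edit.

Fix an input and a decoupled edit, and let $j_t=(I-\Pi)r_t$ be the inactive part
of the stream. Every edited matrix preserves the active and inactive subspaces,
is unchanged on the former, and has norm at most $3\|W\|$. This has two
consequences.
\begin{enumerate}
\item[(i)] The inactive parts affect the active parts in only two ways. The
term $\|j_t\|^2$ enters the denominator of $N$, and the score of $u$ at $t$
gains a term of size at most $9\|W_Q\|\|j_t\|\|j_u\|$.
\item[(ii)] A head changes $j_t$ by at most $9\|W_V\|\sum_u\pi_{tu}\|j_u\|$. An
MLP changes it by at most $27\|W_1\|\|W_2\|\|W_3\|\|j_t\|^2$.
\end{enumerate}
So $j_t$ vanishes throughout in format $A$, and at all context positions in
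format $B$. The only block matrix depending on $c$ will be the second $W_Q$, so
$j_t=O(c)$ everywhere.

\medskip\noindent\emph{Block 1: positions become amplitudes.}
The head has score zero and copies $\frac{\sqrt3}{7}\hat X$ into $S$. Thus $S_t$
is the vector of symbol counts up to position $t$, divided by $7t$. When
$j_t=0$, the nonzero entries $y$ of $\hat S_t$ satisfy
\[
y^{-2}=
\begin{cases}
147t^2+t,& t\le2n,\\
49(2n+1)^2+2n,& t=T-1,\\
147T^2+q\ \text{ or }\ (147T^2+q)/4,& t=T,
\end{cases}
\]
where $q\in\{2n+1,2n+3\}$ is the sum of the squared counts. The numbers in the
first line are even and increasing. The second is odd. Those in the third are
odd and larger than the second, or are not integers. Each value therefore
identifies its position.

Let $\xi_i$ be the value of $y$ at position $2i$ for $i\le n$, and $\xi_{n+1}$
its value at the marker. By Lemma~\ref{lem:interp}, choose $\phi_i$ equal to $1$
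at $\xi_i$ and to $0$ at the other listed values of $y$. Require all first
derivatives at the listed values to vanish, except that
$\phi_{n+1}'(\xi_{n+1})=M$. The MLP writes $\phi_i(\hat S)$, entrywise, into
$R_i$.

Let $\chi\in\R^V$ be the indicator of the context symbols. After this block,
$R_i$ at position $2i$ is the indicator of the first $2i$ symbols. In format
$A$, the marker position has $R_{n+1}=\chi$, and all remaining $R$-registers
vanish. Put $w=1+\|S_{T-1}\|^2$, computed in format $A$, and
\[
H(\theta)=\theta\,(w+2n\theta^2)^{-1/2}.
\]
Then $\hat R_{n+1}=H(1)\chi$ at the marker, and $\hat R_n=H_0\chi$ at position
$2n$. The positive numbers $H(1)$ and $H_0$ depend only on $n$.

In format $B$, the first head changes $j_{T-1}$ and $j_T$ by at most
$\frac{9\sqrt3}{7\cdot5}c<c/2$, by (ii). So on entering the MLP,
$\nu:=\|j_{T-1}\|^2$ lies in $[c^2/4,9c^2/4]$. The active part of $R_{n+1}$ at
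the marker becomes $\theta\chi$, where
\[
\theta=\phi_{n+1}\bigl(\xi_{n+1}(1+\nu/w)^{-1/2}\bigr)
=1-\frac{M\xi_{n+1}\nu}{2w}+O(c^4).
\]
The other active $R$-entries at the last two positions are $O(c^4)$. All
additional terms can only increase the marker's norm, and $H'(1)>0$. Hence, for
small $c$, the entries of $\hat R_{n+1}$ at the marker on the context slots are
at most
\begin{equation}
\label{eq:drop}
H(\theta)\le H(1)(1-\kappa Mc^2),
\end{equation}
where $\kappa>0$ depends only on $n$. By (ii) we also have
$\|j_{T-1}\|,\|j_T\|\le2c$ after the MLP, for small $c$.

\medskip\noindent\emph{Block 2: reading the marker.}
The score of $u$ at $t$ is
\[
c^{-3}\Bigl\langle\hat X_t+\hat X'_t,\
\frac{\hat R_{n+1,u}}{H(1)}+(1-c^2)\frac{\hat R_{n,u}}{H_0}\Bigr\rangle .
\]
The head copies $\hat R_{n+1}$ into $F_A$ and $\hat R_n$ into $F_B$.

Take $t=T$ and put $\omega=\ip{\hat X_T+\hat X'_T}{\chi}$. The true key is in
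the context and $1+\|r_T\|^2<4$, so $\omega\ge1/2$. Multiply all scores by
$c^3$. Position $2n$ then scores exactly $\omega(1-c^2)$, and every position
other than $2n$ and the marker scores $O(c^2)$. In format $A$ the marker scores
$\omega$. In format $B$, by \eqref{eq:drop} and (i), it scores at most
\[
\omega(1-\kappa Mc^2)+C_1c^2
\]
for small $c$. Here $C_1$ depends only on $n$, because $\|c^3W_Q\|$ is bounded
in terms of $H(1)$ and $H_0$. Choose $M=(2+2C_1)/\kappa$. The last display is
then at most $\omega(1-2c^2)$.

In both formats the leading score, before multiplication by $c^3$, wins by at
least $1/(2c)$. Up to $o(1)$, the last position therefore receives
$(F_A,F_B)=(H(1)\chi,0)$ in format $A$ and $(0,H_0\chi)$ in format $B$. The MLP
writes
\[
\silu(\hat F_A)\odot\hat X+\silu(\hat F_B)\odot\hat X'
\]
into $Z$.

All writes so far are bounded independently of $c$. So the normalization
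factors $\rho_u=(1+\|r_u\|^2)^{-1/2}$ entering block 3 lie in $[\rho,1]$ for a
constant $\rho>0$. If $a_i$ is the true key, then
$\hat Z_T=\zeta e_{a_i}+o(1)$, with $\zeta$ at least a constant $\zeta_0>0$.

\medskip\noindent\emph{Block 3: lookup.}
The score is $\beta\ip{\hat Z_t}{\sum_{l\le n}(\rho/2)^l\hat R_{l,u}}$, the head
copies $\hat X$ into $Y$, and the MLP is zero. At $t=T$, position $2l$ with
$i\le l\le n$ scores $\beta\zeta\rho_{2l}(\rho/2)^l+o(1)$. Every other position
scores $o(1)$. Position $2i$ thus leads by at least
$\beta\zeta_0(\rho/2)^{n+1}-o(1)$.

Choose $\beta$ so that this position receives weight at least $1-\rho/4$ for
small $c$. Then entry $b_i$ of $Y_T$ is at least $3\rho/4$, and every other
active entry is at most $\rho/4$. Let $W_U$ read $(6/\rho)Y$. The inactive
logits are $O(c)$, so the margin is at least $3$ once $c$ is small enough. Fix
such a $c$, which depends only on $n$.

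The zero edit gives (a), and Lemma~\ref{lem:decouple} gives (b). For (c), the
patch gives the last position the donor's $(F_A,F_B)$ and alters no other
registers. The argument from the second MLP onward then selects the donor's
key.
\end{proof}

\begin{remark}[Curvature does not control the rank]
The matrix norms above are independent of $V$. Hence so is a bound on the
curvature constant $\Lambda$ of \cite[Theorem~3]{khemais}. The embeddings of the
two members of every pair differ by the same vector $ce_*$. No function of
depth, context length, margin, curvature and the rank of this input contrast
can therefore bound the rank needed for collapse.
\end{remark}

\section{Ablation Threshold Theorem}
\label{sec:threshold}

Theorem~\ref{thm:marker} concerns one task, tolerates a small fraction of the
rank, and allows a few errors. With padding, and a selector that reads many
positions, all three restrictions can be removed.

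\begin{theorem}[Ablation threshold]
\label{thm:threshold}
There is an absolute constant $C$ with the following property. Let
$f:\{0,1\}^n\to\{0,1\}$ have a circuit of at most $g$ binary AND, binary OR and
NOT gates, where $g\ge n\ge2$. Let $0<\varepsilon<1$ and
$d\ge(g/\varepsilon)^C$. There are a transformer of width $d$ with $O(g)$
blocks, reading $x$ followed by at most $(g/\varepsilon)^Cd$ blank tokens, and
a selector $s$, such that the following holds.

Suppose $k_Q+k_K+k_V+k_O\le(1-\varepsilon)d$. Apply arbitrary ablations of ranks
at most $k_Q,k_K,k_V,k_O$ to the matrices $W_Q,W_K,W_V,W_O$ of all blocks,
except for $W_Q,W_K$ in the first block. Then for every $x\in\{0,1\}^n$,
\[
s(x)\ge1\ \text{ if }f(x)=1,\qquad s(x)\le-1\ \text{ if }f(x)=0 .
\]
The MLP matrices are zero, so they may be ablated at any rank.
\end{theorem}

The network runs many rotated copies of one computation on its blank positions.
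On most copies, an ablated identity matrix acts like an unknown positive
scalar. We first prove this, and then design a computation that is insensitive
to such scalars.

\subsection{A code on which every matrix is nearly scalar}

For a $D\times D$ matrix $M$, write $\tau(M)=\tr(M)/D$.

\begin{lemma}[Rotated copies]
\label{lem:code}
There is an absolute constant $C_0$ as follows. Let $v_1,\dots,v_m\in\R^D$ have
norm at most $1$. Let $0<\eta<1/2$, $K\ge2$ and $D\ge C_0\eta^{-4}\log(Km)$.
There are rotations $U_1,\dots,U_K$ such that, for every $M$ with $\|M\|\le1$,
all but at most $C_0m\eta^{-5}D$ indices $i$ satisfy
\begin{equation}
\label{eq:good}
\bigl|\ip{U_iv_a}{MU_{i'}v_b}-\mathbf 1_{i=i'}\,\tau(M)\ip{v_a}{v_b}\bigr|
\le\eta\qquad\text{for all }i',a,b .
\end{equation}
\end{lemma}

\begin{proof}
Choose the $U_i$ independently from Haar measure on $SO(D)$. We use the
following concentration inequality \cite[Theorem~5.17]{meckes}. If a function
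of independent Haar rotations is $\Gamma$-Lipschitz for the $\ell_2$-sum of the
Frobenius metrics, it deviates from its mean by more than $t$ with probability
at most $2e^{-(D-2)t^2/(24\Gamma^2)}$.

Call the expression inside the absolute value in \eqref{eq:good} a
\emph{discrepancy}. For fixed $M$, each discrepancy is $2$-Lipschitz. It has
mean zero, since $\mathbb EU=0$ and $\mathbb EU^\top MU=\tau(M)I$. Its modulus
thus exceeds $t$ with probability at most $2e^{-c_0Dt^2}$, for an absolute
$c_0>0$.

Take first $M=I$. With probability greater than $1/2$,
\begin{equation}
\label{eq:incoherent}
|\ip{U_iv_a}{U_{i'}v_b}|\le\eta^2/2\qquad\text{for all }i\ne i'\text{ and all }a,b.
\end{equation}

Next fix an $\eta/4$-net of the operator-norm unit ball, of size at most
$(1+8/\eta)^{D^2}\le e^{8D^2/\eta}$. For $M_0$ in the net, call a set
$\{i,i'\}$, possibly a singleton, \emph{violated} if a discrepancy of $M_0$
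with indices $(i,i')$ or $(i',i)$ exceeds $\eta/2$ in modulus. Disjoint sets are
violated independently. The probability that there are $B$ pairwise disjoint
violated sets is therefore at most
\[
\bigl(4K^2m^2e^{-c_0D\eta^2/4}\bigr)^B\le e^{-c_0D\eta^2B/8}.
\]
For a suitable $B=O(\eta^{-3}D)$, the sum of this bound over the net is less
than $1/2$. Fix rotations for which \eqref{eq:incoherent} holds and no net
point has $B$ disjoint violated sets.

Given $M$, take a nearest net point $M_0$. Their discrepancies differ by at most
$\eta/2$. Let $J$ be the union of a maximal disjoint family of violated sets
for $M_0$. Then $|J|<2B$, and $J$ meets every violated set. So if $i\notin J$
fails \eqref{eq:good}, then $|\ip{U_iv_a}{y}|>\eta$ for some $a$ and one of the
at most $2Bm$ vectors $y=MU_{i'}v_b$ with $i'\in J$.

Suppose $p$ different indices do this for the same $y$. Choose one witnessing
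vector for each. By \eqref{eq:incoherent}, their Gram matrix has norm at most
$1+p\eta^2/2$. Since $\|y\|\le1$, we get $p\eta^2\le1+p\eta^2/2$, so
$p\le2/\eta^2$. In total, at most $2B+4Bm/\eta^2$ indices fail.
\end{proof}

\subsection{The construction}

\paragraph{The circuit.}
By De Morgan's laws, write $f$ as a monotone circuit in the $2n$ literals, and
make it layered by inserting unary OR gates. Replace each layer by two levels
of NOR gates, using
\begin{equation}
\label{eq:nor}
\mathrm{OR}(a,b)=\mathrm{NOR}(\mathrm{NOR}(a,b)),\qquad
\mathrm{AND}(a,b)=\mathrm{NOR}(\mathrm{NOR}(a),\mathrm{NOR}(b)).
\end{equation}
Regard the literals as the gates of level $1$, with no input gates. The output
gate $\mathsf{out}$ has level $L$, where we may assume $3\le L=O(g)$.

Add two nodes to each level $0\le\ell\le L$: an \emph{anchor} $\mathsf a_\ell$
and a \emph{comparator} $\mathsf c_\ell$. Order all nodes by level. Put a
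\emph{null node} $\mathsf o$ first and a \emph{probe} $\mathsf q$ last; these
two have no level. There are $m=O(g^2)$ nodes.

Nodes of level $\ell\ge1$ have \emph{candidates}. The only candidate of
$\mathsf a_\ell$ or $\mathsf c_\ell$ is $\mathsf a_{\ell-1}$. The candidates of
a gate are its input gates and $\mathsf c_{\ell-1}$. A gate will represent the
value $1$ by attending to the comparator.

\paragraph{The code.}
Put $\delta=\varepsilon/2$ and $h=(\delta/m)^{C_2}$, where $C_2$ is a
sufficiently large absolute constant. From here to the end of
Section~\ref{sec:dissociation}, $O(\cdot)$ hides factors polynomial in
$m/\delta$, independent of $h$, $d$ and the sequence length.

Define a symmetric matrix $G$ by setting, for a node $u$ before a node $t$,
\[
G_{tu}=
\begin{cases}
-h^6,& u=\mathsf o,\\
-1,& u\text{ is a candidate of }t,\ t\text{ has level }1,\\
0,& u\text{ is a candidate of }t,\ t\text{ has level}\ge2,\\
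w(u),&\text{otherwise},
\end{cases}
\qquad
w(u)=
\begin{cases}
3/\delta,&\text{comparators},\\
2,&\text{anchors},\\
1,&\text{gates}.
\end{cases}
\]
Set $G_{\mathsf{oo}}=mh^6$, and let the other diagonal entries be $3m/\delta$.
Then $G$ is strictly diagonally dominant, so it is a Gram matrix.

Let $D=d-3n-2$. Take vectors in $\R^D$ with Gram matrix $G$. Apply
Lemma~\ref{lem:code} to them, after dividing by $\sqrt{3m/\delta}$, with
\[
\eta=h^7,\qquad K=\lceil C_0L(L+2)\,m\,h^{-36}d\rceil .
\]
For $C$ large, $d\ge(g/\varepsilon)^C$ implies the lemma's hypothesis, as well
as $D\ge m$, $D\ge(1-\delta)d$ and $Km\le(g/\varepsilon)^Cd$.

The sequence consists of the $n$ input positions, followed by $K$ consecutive
copies of the ordered list of nodes. Give each position $t$ of copy $i$ the
\emph{code vector} $p_t$ obtained by applying $U_i$ to its node's vector. Every
copy has Gram matrix exactly $G$. Put $p_t=0$ at input positions.

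\paragraph{The embeddings.}
The remaining $3n+2$ coordinates are labelled by the $n$ input positions, the
$2n$ literals and the two bit values. Input position $u$ is embedded as
$h^7(e_{\mathrm{pos}\,u}+e_{\mathrm{bit}\,x_u})$. A blank position $t$ is
embedded as $p_t$, plus $h^7e_\lambda$ if its node is a literal $\lambda$.

Define a bilinear form $\Omega$ as follows. If the literal $\lambda$ asserts
$x_u=b$, put $\Omega(e_\lambda,e_{\mathrm{pos}\,u})=2h^{-14}$ and
$\Omega(e_\lambda,e_{\mathrm{bit}\,b})=-2h^{-14}$. All other entries are zero.
On a pair of embeddings, $\Omega$ equals $2$ when the first is a false literal
and the second is its input position. Otherwise it is $0$ or $-2$.

\paragraph{The blocks.}
Multiply all embeddings by $h^4$ and measure the stream in units of $h^4$. In
these units the embeddings are as stated, and normalization becomes
$\hat r=r(1+h^8\|r\|^2)^{-1/2}$. Put
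\[
\alpha=h^4,\qquad\beta=h^{-7}\log(Th^{-7}).
\]
There are $L$ blocks. Each has $W_K=W_V=I$, $W_O=-\alpha I$ and a zero MLP. In
blocks $\ell\ge2$, $W_Q$ is the multiple of $I$ that makes the score
$-\beta\ip{\hat r_t}{\hat r_u}$. In block $1$ the score is
$\beta\bigl(-\ip{\hat r_t}{\hat r_u}+\Omega(\hat r_t,\hat r_u)\bigr)$. With
superscripts denoting copies, the selector is
\begin{equation}
\label{eq:selector}
s=\frac{2}{\alpha\delta K}\sum_{i=1}^K
\Bigl(\ip{p^i_{\mathsf q}}{r^i_{\mathsf c_L}-r^i_{\mathsf{out}}}-(3/\delta-1)\Bigr).
\end{equation}

\subsection{The edited computation}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Fix the ablations and the input. In block $\ell$, the edited value--output map
is $-\alpha A_\ell$. The edited score, apart from $\Omega$, is
$-\beta\ip{\hat r_t}{B_\ell\hat r_u}$. Here $B_1=I$, and $A_\ell,B_\ell$ are
products of factors $I-P$. The ranks of the projectors in any product
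$B_\ell A_j$ sum to at most $(1-\varepsilon)d$.

\medskip\noindent\emph{Step 1: positive gains.}
For a $d\times d$ matrix, let $\tau$ refer to its compression to $\R^D$. If
$\|M\|\le1$, the compression of $MP$ has norm at most $1$ and rank at most
$\rank P$. Hence $\tau(M(I-P))\ge\tau(M)-\rank P/D$. Iterating, and using
$1-(1-\varepsilon)d/D\ge\delta$, gives
\begin{equation}
\label{eq:gains}
\lambda_\ell:=\tau(B_\ell)\in[\delta,1],\qquad
\mu_{\ell j}:=\tau(B_\ell A_j)\in[\delta,1].
\end{equation}
Call a copy \emph{good} if it satisfies \eqref{eq:good} for the compressions of
all the matrices $B_\ell$ and $B_\ell A_j$, which include $A_j=B_1A_j$. There
are at most $L(L+2)$ of these, so all but a fraction $h$ of the copies are good.

\medskip\noindent\emph{Step 2: expansion of the scores.}
The largest stream norm grows by a factor at most $1+\alpha$ per block. So every
stream is $O(1)$, and $\hat r_t=r_t+O(h^8)=p_t+O(\alpha)$ throughout. Let
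$\pi^j$ denote the attention weights in block $j$. Since $\alpha^2=h^8$, on
entering block $\ell$ every position satisfies
\begin{equation}
\label{eq:stream}
\hat r_t=p_t-\alpha\sum_{j<\ell}A_j\sum_v\pi^j_{tv}p_v+O(h^7).
\end{equation}
The same formula with $\ell=L+1$ holds for the final stream. It requires no
assumption on the attention weights, so it also holds in bad copies.

From now on, divide all scores by $\beta$. Say that a position \emph{attends to}
a set if it gives that set weight at least $1-h^7$. By the choice of $\beta$,
positions trailing the highest score by $h^7$ or more receive total weight at
most $h^7$.

Fix a good copy and identify its positions with nodes. Put $G_{tu}=0$ when $t$
is in this copy and $u$ is not. Call a node \emph{idle} in a block if it attends
to $\mathsf o$ there. Suppose $t$ was idle in all blocks before $\ell\ge2$.
Since $\alpha\|p_{\mathsf o}\|=O(h^7)$, we have $\hat r_t=p_t+O(h^7)$. By
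\eqref{eq:stream} and \eqref{eq:good}, the score of $u$ at $t$ is
\begin{equation}
\label{eq:score}
-\lambda_\ell G_{tu}
+\alpha\sum_{j<\ell}\mu_{\ell j}\sum_v\pi^j_{uv}G_{tv}+O(h^7).
\end{equation}
This error bound is derived afresh in each block, so it does not compound in
the induction below.

\medskip\noindent\emph{Step 3: the circuit is evaluated.}
Call a gate of level $\ell$ \emph{on} if it attends to $\mathsf c_{\ell-1}$ in
block $\ell$. Call it \emph{off} if it attends there to its input gates or, for
a literal, to its input position. We prove by induction that in block $\ell$:
\begin{enumerate}
\item[(I)] nodes of level greater than $\ell$ are idle;
\item[(II)] $\mathsf a_\ell$ and $\mathsf c_\ell$ attend to $\mathsf a_{\ell-1}$;
\item[(III)] for $\ell=1$, true literals are on and false literals are off; for
$\ell\ge2$, a gate of level $\ell$ is off if one of its inputs is on, and on if
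all of them are off.
\end{enumerate}

In block $1$ the score is $-G_{tu}+O(h^7)$ plus the value of $\Omega$ on the
two embeddings. A node of level at least $2$ gives $\mathsf o$ the score
$h^6+O(h^7)$ and everything else at most $O(h^7)$. A node of level $1$ gives its
candidate the score $1+O(h^7)$. It gives everything else at most $O(h^6)$,
except that a false literal gives its input position $2+O(h^7)$. This proves
the base case.

Let $\ell\ge2$ and let $t$ have level at least $\ell$. By (I) for the earlier
blocks, \eqref{eq:score} applies. There are three kinds of position $u\le t$
that are not candidates of $t$.
\begin{itemize}
\item If $u$ precedes the copy, then by causality its attention weights are
supported outside the copy. Its score is $O(h^7)$.
\item If $u=\mathsf o$, its weights are supported on itself and on positions
outside the copy. Its score is $\lambda_\ell h^6+O(h^7)$.
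\item Any other non-candidate, including $t$ itself, has $G_{tu}\ge1$. Its
score is at most $-\delta+O(\alpha)$.
\end{itemize}

Now let $u$ be a candidate, so that $G_{tu}=0$. If $t$ has level greater than
$\ell$, then $u$ has always been idle and scores $O(h^7)$. The null node wins,
which proves (I).

If $t$ has level $\ell$, then $u$ was idle before block $\ell-1$, and only the
term $j=\ell-1$ matters in \eqref{eq:score}. Nodes $v$ of level $\ell-2$ are not
candidates of $t$, so $G_{tv}=w(v)$ for them. Write $\mu=\mu_{\ell,\ell-1}$. Up
to $O(h^7)$, the score of $u$ is
\begin{equation}
\label{eq:three}
\begin{cases}
\text{at least }3\alpha,& u\text{ is a gate that is on},\\
2\mu\alpha,& u\text{ is an anchor or a comparator},\\
\text{at most }\mu\alpha,& u\text{ is a gate that is off}.
\end{cases}
\end{equation}
As $\mu\in[\delta,1]$, consecutive lines are separated by at least
$\delta\alpha$. Moreover $t$ has exactly one candidate of the middle kind, and
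that candidate beats every non-candidate because $\delta h^4$ is much larger
than $h^6$. This proves (II) and (III). In particular, $\mathsf{out}$ is on if
$f(x)=1$ and off if $f(x)=0$.

\medskip\noindent\emph{Step 4: the readout.}
In every copy, $\ip{p_{\mathsf q}}{p_{\mathsf c_L}-p_{\mathsf{out}}}=3/\delta-1$
exactly. Each summand of \eqref{eq:selector} is therefore $O(\alpha)$. In a good
copy, \eqref{eq:stream}, (I) and (II) show that it equals
\[
\alpha\,\tau(A_L)\Bigl(\sum_v\pi^L_{\mathsf{out},v}G_{\mathsf qv}-2\Bigr)+O(h^7).
\]
The inner sum is $3/\delta+O(h^7)$ if $\mathsf{out}$ is on, and $1+O(h^7)$ if it
is off. Since $\tau(A_L)\ge\delta$ and at most a fraction $h$ of the copies are
bad, we obtain $s\ge2-O(h)$ in the first case and $s\le-2+O(h)$ in the second.
\end{proof}

\begin{remark}[Sharpness]
\label{rem:sharp}
Let $f$ be parity, which is not the sign of a sum of functions of single bits.
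Proposition~\ref{prop:upper} then limits every possible construction.

By part (c), the budget $(1-\varepsilon)d$ cannot be replaced by $d$. By part
(b), tolerating rank $k$ in the output matrices requires a selector that reads
more than $k$ positions. So a readout over many positions, and a sequence length
linear in $d$, are both necessary.

Some matrix that reads the stream must also be exempt. By part (a), for any
chosen $x'$, rank-one ablations make $s(1,x')-s(0,x')$ equal to the direct
contribution of the first token's embedding. That number does not depend on
$x'$, whereas parity requires both signs.
\end{remark}

\section{Patching--Ablation Dissociation}
\label{sec:dissociation}

Let $a_t(x)=W_V\sum_u\pi_{tu}\hat r_u$ be the activation of a head.
\emph{Patching a subspace} with projector $P$, from donor $x_A$ to receiver
$x_B$, replaces $a_t(x_B)$ by $Pa_t(x_A)+(I-P)a_t(x_B)$ at every position and
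recomputes the rest of the unedited network. In the terminology of
\cite{khemais}, this patches $\rank P$ carriers.

\begin{theorem}[Dissociation at almost full rank]
\label{thm:dissociation}
In the network of Theorem~\ref{thm:threshold}, let $(x_A,x_B)$ be any matched
pair.
\begin{enumerate}
\item[(a)] Patching any subspace of dimension at least $\varepsilon d$ in the
first head flips the receiver, giving $s\ge1$.
\item[(b)] No simultaneous ablation of rank at most $(1-\varepsilon)d$ of the
output matrices of all heads and MLPs flips either member.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) is a special case of Theorem~\ref{thm:threshold}. For (a), note that
$f(x_A)=1$. Regard the patched first head as making two writes. Write $j=1$ has
matrix $A_1=P$ and the donor's attention weights. Write $j=0$ has matrix
$A_0=I-P$ and the receiver's. All other $A_j$, and all $B_\ell$, equal $I$.

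Since $\rank(I-P)\le(1-\varepsilon)d$, \eqref{eq:gains} holds for $j\ge1$. Also
$\mu_{\ell0}\ge0$ and $\mu_{\ell0}+\mu_{\ell1}=1$. Include $A_0$ in the
definition of a good copy; the count $L(L+2)$ allows for it. Formulas
\eqref{eq:stream} and \eqref{eq:score} then hold for $\ell\ge2$, with $j$
starting from $0$.

Statements (I) and (II) hold for both writes of the first block. Declare on the
literals that are true for the donor, and make no claim about the others. In
block $2$, up to $O(h^7)$, such a literal receives a score of at least $3\alpha$
from write $1$. It receives a nonnegative amount from write $0$, where it
attends to $\mathsf c_0$ or to an input position. Anchors and comparators score
$2\alpha$. So the first two lines of \eqref{eq:three} hold with $\mu=1$, and the
induction proceeds as before. It never required every gate to be on or off.

By (III) and \eqref{eq:nor}, a simulated OR is on if one of its inputs is on,
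and a simulated AND is on if both are. Hence every gate of the monotone circuit
that is true on $x_A$ is on, including $\mathsf{out}$. Step 4 gives $s\ge1$.
\end{proof}

Corollary~4 of \cite{khemais} compares one patched carrier with one ablated
carrier from a fixed list, in the additive model. Here the patch is an
arbitrary small fraction of one head, the ablation is almost all of every head,
and all nonlinear interactions are included.

\section{Discussion}
\label{sec:discussion}

\paragraph{What is established.}
Low-rank collapse does not follow from the marker task, the architecture,
bounded curvature, or the existence of a head whose patch transfers the answer.
Theorem~\ref{thm:marker} has all four and still requires rank $\Theta(d)$. A
procedure for designing low-rank collapsing ablations must therefore use some
further property of the network. Theorem~\ref{thm:threshold} shows that the
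function being computed need not supply that property, since every function
with a small circuit has a resistant implementation.

Both networks are built by hand, and we report no experiments. The constants
are large, and Theorem~\ref{thm:marker} gives no useful numerical bound at the
alphabet size $V=8$ used in \cite{khemais}. The second network stores its
circuit in the positional embeddings, which are not edited. Neither result
protects against unrestricted fine-tuning or against edits of the embeddings.

\paragraph{What remains open.}
When all four attention matrices are ablated at the same rank,
Theorem~\ref{thm:threshold} tolerates every fraction below $1/4$, while
Proposition~\ref{prop:upper} excludes $1/2$. We do not know the threshold in
that case. We also do not know the best dependence on $n$ in
Theorem~\ref{thm:marker}, or whether training, possibly against ablations
\cite{kuo}, can find networks of either kind.

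\section{Conclusion}
\label{sec:conclusion}

A conditional selected by one token can always be collapsed at rank one in a
transformer without normalization. With RMSNorm the required rank can be linear
in the width. With padding and a readout over many positions, it can be almost
the whole width, even though patching any small fixed fraction of one head
flips the decision. The low ranks observed in experiments are thus a property of
the solutions that training finds, and an explanation of them has to involve
training.

\end{document}
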